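# RANK ESTIMATES WITH NORMAL-THEORY RISK IN BOUNDED, LOCALIZABLE REGRESSION MODELS OF ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

**1. Summary and introduction.** Jurečková [13] showed that a fixed number of regression coefficients can be estimated from rank statistics as if the errors were normal. For a strongly unimodal error density $f$, suitable scores make the equivalent variance $1/I(f)$, where $I(f)$ is the Fisher information. She also noted that her designs do not exhaust those which least squares can handle.

We prove a theorem of this kind for quadratic risk, with no linear structure and no restriction on the dimension. The regression vector $\theta\in\mathbb R^N$ ranges over a set of centered vectors with bounded coordinates. The only other requirement on this set is that it be *localizable*: some preliminary estimate must be consistent, with small failure probability, in the root mean square of its $s_N$ largest coordinate errors (Assumption 3). For $s_N=1$ this is the maximum norm. The errors are independent with a common unknown density of finite Fisher information. We need no moments, symmetry or unimodality.

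(i) Every risk function attainable under normal errors of variance slightly above $1/I(f)$ is attainable under $f$, up to a factor $1+o(1)$ and a term $o(s_N)$. One estimate, built from rank dispersions, does this for all $f$ (Theorem 4.1).

(ii) Nothing better is possible, even with $f$ known, if the Kullback–Leibler divergence between $f$ and its translate by $t$ is locally bounded and asymptotic to $I(f)t^2/2$ (Theorem 5.1). For $s_N=1$, this asymptotic relation is necessary and sufficient for the converse to hold in all our models (Theorem 5.2).

(iii) For such $f$, and star-shaped models whose normal minimax risk is at least of order $s_N$, the minimax risk is asymptotically that of the normal model with variance $1/I(f)$. The constant is exact and is attained without knowing $f$ (Theorem 6.1). This covers balls of bounded variation and, for designs with a limit of full support, every nontrivial bounded convex equicontinuous class of functions, however rough.

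In fixed dimension, adaptation to $f$ is classical; see [1], [2] and, for convex procedures, [7]. In infinite dimension, Golubev [8] and Efromovich [6] studied Pinsker's constant, with Fisher information in place of the inverse variance, for ellipsoids and regular likelihoods. Grama and Nussbaum [9] proved Le Cam equivalence with the normal model for known smooth $f$ and Hölder smoothness above $1/2$. Cai and Zhou [3] treat unknown symmetric errors by local medians, which in general lose information. For general function classes, [20] gives minimax rates. Fisher information is also known to govern the mutual information in low-rank matrix estimation [15], [17] and the power of certain low-degree tests [16]. We know of no earlier result that transfers risk functions or exact constants for general parameter sets, even for known $f$. Our conclusion concerns quadratic loss only, and we make no claim of computational efficiency.

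The proofs use Hoeffding's decomposition [11], Lindeberg's method for free energies [4], [14], and the information–estimation identity of [10]. The estimate is related to exponential weighting [18]. It combines the average of a criterion with the criterion at the average, as $Q$-aggregation does [5].

**2. Notation and assumptions.** Write $|u|$, $|u|_1$, $|u|_\infty$ for the usual norms in $\mathbb R^N$, and put $H=\{u:\sum u_i=0\}$. For an integer $s=s_N\in[1,N]$, define

$$\|u\|=\max_{\#J=s}\Big(s^{-1}\sum_{i\in J}u_i^2\Big)^{1/2}.$$

This is a norm, and $|u|_1/N\le\|u\|\le|u|_\infty$.

ASSUMPTION 1. $Y_i=\theta_i+\varepsilon_i$ for $1\le i\le N$. The $\varepsilon_i$ are independent with distribution function $F$ and absolutely continuous density $f$, and $I(f)=\int (f'/f)^2f<\infty$.

No centering is imposed on $f$, so it absorbs the intercept. Every such $f$ belongs to one of the classes

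$$\mathcal F_M=\{f:\ I(f)\le M,\ \textstyle\int f^2\ge1/M\}.$$

On $\mathcal F_M$ we have $\sup f\le\int|f'|\le M^{1/2}$.

ASSUMPTION 2. $\theta$ belongs to a known nonempty set $\Theta_N\subset H\cap[-B,B]^N$, with $B$ fixed.

ASSUMPTION 3. There are estimates $\tilde\theta=\tilde\theta_N(Y)$ such that, for all $M$ and $\rho>0$,

$$\sup_{f\in\mathcal F_M}\ \sup_{\theta\in\Theta_N}P\{\|\tilde\theta-\theta\|>\rho\}=o(s_N/N).$$

REMARK 1. If $\sup_{\Theta_N}|\theta|_\infty\to0$, as in the local model of [13], Assumption 3 holds with $\tilde\theta=0$ and $s_N=1$, whatever the shape or dimension of $\Theta_N$. Global examples are given in Section 6.

The *normal model of precision* $\lambda$ is $Z=\theta+\lambda^{-1/2}g$, with $g$ standard normal in $\mathbb R^N$. Put

$$r_f(T,\theta)=E|T(Y)-\theta|^2,\qquad r^*_\lambda(S,\theta)=E|S(Z)-\theta|^2 .$$

The Bayes risks for a prior $\pi$ are denoted by $r_f(\pi)$ and $r^*_\lambda(\pi)$, and the minimax risks by $r_f(\Theta_N)$ and $r^*_\lambda(\Theta_N)$. All priors have finite support in $\Theta_N$. We take $T$ and $S$ with values in $[-B,B]^N$, since projection on this cube does not increase the loss. The loss is then at most $4B^2N$, so an event of probability $o(s/N)$ contributes $o(s)$ to a risk.

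REMARK 2. Assumption 3 cannot simply be omitted. Let $\Theta_N=\{t(e_1-N^{-1}\mathbf 1):|t|\le B\}$. Then $r_\lambda^*(\Theta_N)\le1/\lambda$. Under Cauchy errors and for large $N$, the laws at $t=\pm B$ overlap in a mass of order $1/B$. The minimax risk is therefore at least a constant times $B$, for large $B$.

We use polynomial scores, which need not be monotone. Let $m\ge2$, and let

$$\varphi(v)=\sum_{q=1}^m b_q\binom{m-1}{q-1}v^{q-1}(1-v)^{m-q},\qquad \sum b_q=0.$$

This is the general polynomial of degree less than $m$ with $\int_0^1\varphi=0$. For $y\in\mathbb R^m$ put $d(y)=\sum b_qy_{(q)}$, where $y_{(1)}\le\dots\le y_{(m)}$. For $y\in\mathbb R^N$ with ranks $R_i$, put

$$D(y)=\omega\sum_{\#J=m}d(y_J)=\sum_{i=1}^N a_N(R_i)y_i,\qquad\omega=\binom{N-1}{m-1}^{-1}.\tag{2.1}$$

Here $a_N(i)=\omega\sum_q b_q\binom{i-1}{q-1}\binom{N-i}{m-q}$. Thus $D$ is a dispersion in the sense of Jaeckel [12], and the directional derivatives of $D(Y-\theta)$ are linear rank statistics, as in [13]. It is unchanged when a constant is added to all coordinates, and

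$$|D(y)-D(y')|\le\max_q|b_q|\,|y-y'|_1.\tag{2.2}$$

Finally, with $\varphi(v,f)=-(f'/f)(F^{-1}(v))$, put

$$A^2=\int_0^1\varphi^2,\qquad\gamma=\int_0^1\varphi(v)\varphi(v,f)\,dv=\int\varphi'(F)f^2 .$$

**3. Asymptotic linearity in exponential sums.** Let $\Phi(u)=D(\varepsilon-u)-D(\varepsilon)$. In fixed dimension, the linearity theorem of [13] implies that the process $-\Phi(u)$ behaves on bounded sets like $Ag\cdot u-\gamma|u|^2/2$. The following version places no condition on the number of vectors considered or on the dimension of their span.

Let $\mathcal X$ be a finite set with nonrandom positive weights $\mu(x)$. For a random function $X$ on $\mathcal X$, put

$$\Psi(X)=E\log\sum_x\mu(x)e^{X(x)}.$$

THEOREM 3.1. *Given $m,k,M,L$, there is a constant $C$ with the following property. Let $f\in\mathcal F_M$, $|b_q|\le L$ and $|c_a|\le L$. For each $x\in\mathcal X$, let $u^1(x),\dots,u^k(x)\in H$ be nonrandom vectors with $\|u^a(x)\|\le\rho$. Put*

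$$X=-\sum_{a=1}^k c_a\Phi(u^a),\qquad G=\sum_{a=1}^k c_a\big(Ag\cdot u^a-\tfrac12\gamma|u^a|^2\big),\qquad Q=\sum_{a=1}^k|u^a|^2.$$

*If $\zeta=C(\rho+1/N)\le1$, then*

$$\Psi(G-\zeta Q)-C\rho s\le\Psi(X)\le\Psi(G+\zeta Q)+C\rho s.\tag{3.1}$$

PROOF. Constants depend only on $m,k,M,L$, and in particular not on $\mu$. In parts (a)–(c) we suppose that $|u^a|_\infty\le\eta$ and that $\eta'=\eta+1/N$ is small.

(a) *Mean and projections.* Let $h_J=d(\varepsilon_J-u_J)-d(\varepsilon_J)$. If $q(j,z)$ is the rank of the $j$th coordinate within $\varepsilon_J-zu_J$, then

$$h_J=-\int_0^1\sum_{j\in J}u_j\,b_{q(j,z)}\,dz,\qquad |h_J|\le L|u_J|_1.$$

These ranks do not depend on $z$ unless two of the $\varepsilon_j$, $j\in J$, lie within $|u_J|_1$ of each other. Given any one $\varepsilon_i$, this event has probability $O(|u_J|_1)$. Also $E(b_{q(i,0)}\mid\varepsilon_i)=\varphi(F(\varepsilon_i))$. Since $\sum b_q=0$, each of the other scores has conditional mean $-\varphi(F(\varepsilon_i))/(m-1)$. Hence, for $i\in J$ and uniformly in $\varepsilon_i$,

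$$E(h_J\mid\varepsilon_i)=-\frac{\varphi(F(\varepsilon_i))}{m-1}\sum_{l\in J}(u_i-u_l)+O(|u_J|_1^2).\tag{3.2}$$

Given $\varepsilon_j=e$, the mean of $b_{q(j,z)}$ is a symmetric polynomial in the $m-1$ numbers $F(e+z(u_l-u_j))$, $l\ne j$. On the diagonal this polynomial equals $\varphi$, so its first partial derivatives there equal $\varphi'/(m-1)$. Expand about the diagonal and use

$$\int|F(e+t)-F(e)-tf(e)|\,f(e)\,de\le Mt^2/2.$$

This gives $Eb_{q(j,z)}=z\gamma(m-1)^{-1}\sum_{l\in J}(u_l-u_j)+O(|u_J|_1^2)$, and therefore

$$Eh_J=\frac{\gamma}{2(m-1)}\sum_{j,l\in J}u_j(u_j-u_l)+O(|u_J|_1^3).$$

For $u\in H$,

$$\frac{\omega}{m-1}\sum_{J\ni i}\sum_{l\in J}(u_i-u_l)=\frac N{N-1}u_i.\tag{3.3}$$

Summing over $J$, we obtain

$$E\Phi(u)=\tfrac12\gamma|u|^2+O(\eta'|u|^2)\qquad(u\in H,\ |u|_\infty\le\eta).\tag{3.4}$$

Now define the following functions of $x$:

$$v=\sum_ac_au^a,\qquad w_i=\sum_a\big(|u_i^a|+|u^a|_1/N\big),\qquad w_J=\sum_{i\in J}w_i.$$

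Then $w_i\le2k\eta$ and $\sum w_i^2\le4kQ$. Counting subsets gives, for $i\ne j$,

$$\omega\sum_{J\ni i}\sum_a|u^a_J|_1\le Cw_i,\qquad \omega\sum_{J\ni i,j}\sum_a|u^a_J|_1\le C(w_i+w_j)/N.\tag{3.5}$$

Write $X=\omega\sum_JX_J$ in accordance with (2.1), and put

$$X_{J,i}=E(X_J\mid\varepsilon_i)-EX_J,\qquad V_J=X_J-EX_J-\sum_{i\in J}X_{J,i}.$$

Then $|V_J|\le Cw_J$, and $E(V_J\mid\varepsilon_i)=0$ for every $i$. We have

$$X=EX+\sum_iL_i+V,\qquad L_i=\omega\sum_{J\ni i}X_{J,i},\qquad V=\omega\sum_JV_J.$$

The random functions $L_i$ are independent and centered. By (3.2)–(3.5),

$$EX=EG+O(\eta'Q),\qquad L_i=\varphi(F(\varepsilon_i))v_i+O(\eta'w_i).\tag{3.6}$$

(b) *Removal of $V$.* For $0\le y\le1$, let $U_y=\sum L_i+yV$. Let $\langle\cdot\rangle$ denote the average over $\mathcal X$ with weights proportional to $\mu e^{U_y}$. We claim that, whatever $\mu$ is,

$$|E\langle V\rangle|\le C\eta'E\langle Q\rangle.\tag{3.7}$$

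Fix $J$. Obtain $\varepsilon'$ from $\varepsilon$ by replacing the coordinates in $J$ with independent copies, and let $\langle\cdot\rangle'$ be the average whose weights are computed from $\varepsilon'$. Put $\Delta=U_y(\varepsilon)-U_y(\varepsilon')$. For $i\in J$, let $\Delta_i$ be the change in $U_y(\varepsilon')$ when only its $i$th argument is changed to $\varepsilon_i$.

The function $U_y$ is $\omega$ times a sum over $m$-sets $J'$. The term indexed by $J'$ depends only on $\varepsilon_{J'}$ and is bounded by $C\sum_a|u^a_{J'}|_1$. Only sets meeting $J$ in at least two points contribute to $\Delta-\sum\Delta_i$. So (3.5) yields

$$|\Delta|\le Cw_J,\qquad\Big|\Delta-\sum_{i\in J}\Delta_i\Big|\le Cw_J/N.$$

Apply Taylor's formula on $[0,1]$ to $z\mapsto\langle V_Je^{z\Delta}\rangle'/\langle e^{z\Delta}\rangle'$, where $V_J$ is still evaluated at $\varepsilon_J$. The second derivative is a third joint central moment, and the tilt changes probabilities by bounded factors. Hence

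$$\langle V_J\rangle=\langle V_J\rangle'+\sum_{i\in J}\big\langle V_J(\Delta_i-\langle\Delta_i\rangle')\big\rangle'+O\big(\langle w_J^3\rangle'+\langle w_J^2\rangle'/N\big).$$

Condition on $\varepsilon'$, which is independent of $\varepsilon_J$. Then $V_J(x)$ has mean zero and is orthogonal to every $\Delta_i(x')$, because the latter is a function of $\varepsilon_i$ alone. Only the remainder survives. Since $\varepsilon'$ and $\varepsilon$ have the same law,

$$|E\langle V_J\rangle|\le C\eta'E\langle w_J^2\rangle.$$

As $\omega\sum_Jw_J^2\le m\sum w_i^2$, this proves (3.7).

Nonrandom terms in the exponent can be absorbed in $\mu$. By (3.7), the function

$$y\mapsto\Psi\big(EX+U_y\pm C(1-y)\eta'Q\big)$$

is therefore nonincreasing for the upper sign and nondecreasing for the lower sign. Thus $\Psi(X)$ lies between the two numbers $\Psi(EX+\sum L_i\pm C\eta'Q)$.

(c) *Passage to normal variables.* Let $\langle\cdot\rangle$ now be any nonrandom average on $\mathcal X$. If $|\ell|\le\chi w_i$ for a number $\chi\ge1$, tilting by $e^{z\ell}$ with $0\le z\le1$ changes probabilities by factors between $e^{-4k\chi}$ and $e^{4k\chi}$. Taylor's formula gives

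$$\log\langle e^\ell\rangle=\langle\ell\rangle+\tfrac12(\langle\ell^2\rangle-\langle\ell\rangle^2)+O(\chi^3e^{4k\chi}\langle w_i^3\rangle).$$

Use this for $\ell=L_i$ with $\chi=C$, and for $\ell=Ag_iv_i$ with $\chi=C(1+|g_i|)$. In view of (3.6), in both cases

$$E\log\langle e^\ell\rangle=\tfrac12A^2(\langle v_i^2\rangle-\langle v_i\rangle^2)+O(\eta'\langle w_i^2\rangle).$$

The same kind of bound on tilting shows that $E\log\langle\exp(Ag_iv_i+zw_i^2)\rangle$ has derivative at least $\langle w_i^2\rangle/C$ for $|z|\le1$. Consequently, for small $\eta'$,

$$E\log\langle e^{Ag_iv_i-C\eta'w_i^2}\rangle\le E\log\langle e^{L_i}\rangle\le E\log\langle e^{Ag_iv_i+C\eta'w_i^2}\rangle.$$

Replace the $L_i$ one at a time, conditioning each time on the other summands. Together with (b) and (3.6), this gives

$$\Psi(G-C\eta'Q)\le\Psi(X)\le\Psi(G+C\eta'Q).\tag{3.8}$$

(d) *The general case.* Given $u\in H$ with $\|u\|\le\rho$, truncate its coordinates at $\pm\rho$ and center the result. Call the new vector $\hat u$. The part $p$ removed by truncation has at most $s$ nonzero coordinates. It satisfies $|p|_1\le s\rho$ and $|p|^2\le s\rho^2$, and $|p\cdot u'|\le s\rho^2$ whenever $\|u'\|\le\rho$. For two such vectors $u,u'$ it follows that

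$$|\hat u|_\infty\le2\rho,\qquad|\Phi(u)-\Phi(\hat u)|\le Ls\rho,\qquad|u\cdot u'-\hat u\cdot\hat u'|\le3s\rho^2.$$

Apply (3.8) to the $\hat u^a$. Restoring the $u^a$ changes $X$, $Q$, $EG$ and the covariance function of $G$ uniformly by $O(\rho s)$.

A change $\Sigma(x,x')$ in the covariance of a normal process changes $\Psi$ by at most $\max|\Sigma|$. Indeed, interpolate linearly between the two covariances. Gaussian integration by parts gives the derivative $\frac12E\langle\Sigma(x,x)-\Sigma(x,x')\rangle$, where $x,x'$ are drawn independently with the exponential weights. This proves (3.1). □

**4. Estimation of $\theta$.**

THEOREM 4.1. *Let Assumptions 1–3 hold. For every $N$ and $\lambda>0$, let $S_{N,\lambda}$ be any estimate in the normal model of precision $\lambda$. Then there are estimates $T_N$, not depending on $f$, with the following property. For every $f$ with $I(f)<\infty$, every $\delta\in(0,1)$ and all sufficiently large $N$,*

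$$r_f(T_N,\theta)\le(1+\delta)\sup_{(1-\delta)I(f)\le\lambda\le I(f)}r^*_\lambda(S_{N,\lambda},\theta)+\delta s_N\qquad\text{for all }\theta\in\Theta_N.\tag{4.1}$$

*The estimates use the data only through $\tilde\theta$ and rank dispersions (2.1) of residuals.*

We first construct the estimate for given scores and a given prior. We then remove the prior, and finally let the data choose the scores.

Fix $\varphi$ with $A>0$, an integer $k\ge8$ and $\rho>0$. Put

$$\kappa=1/k,\qquad\beta=1-2\kappa+4\kappa^2,\qquad\tau=1-4\kappa,\qquad\lambda=(1-\kappa)^2A^2.$$

Given a prior $\pi$, consider the $k$-tuples $(\theta^1,\dots,\theta^k)$ of points of its support with $\|\theta^a-\tilde\theta\|\le2\rho$ for all $a$. Call these tuples admissible. With $\bar\theta=k^{-1}\sum\theta^a$, give each of them the weight

$$\pi(\theta^1)\cdots\pi(\theta^k)\exp\Big\{-\beta\sum_{a=1}^kD(Y-\theta^a)-\tau D(Y-\bar\theta)\Big\}.\tag{4.2}$$

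Let $T_\pi$ be the weighted mean of $\bar\theta$, or $0$ if no tuple is admissible. The last term in the exponent supplies a penalty proportional to $|\bar\theta-\theta|^2$. This is what turns Theorem 3.1 into a bound on the risk.

LEMMA 4.1. *Let $\mathcal G=\{f\in\mathcal F_M:|\gamma-A^2|\le\kappa^2A^2\}$. There are $\rho$ and $N_0$ such that, for $N\ge N_0$ and every prior $\pi$,*

$$\sum_\theta\pi(\theta)\sup_{f\in\mathcal G}r_f(T_\pi,\theta)\le(1+33\kappa)\,r_\lambda^*(\pi)+\kappa s.$$

PROOF. Fix $f\in\mathcal G$ and a true value $\theta$ in the support of $\pi$. Put $u^a=\theta^a-\theta$, $\bar u=\bar\theta-\theta$ and $\mu=\pi^{\otimes k}$. The weights (4.2) are proportional to $\mu e^X$, where

$$X=-\beta\sum_a\Phi(u^a)-\tau\Phi(\bar u).$$

Let $\mathcal X_j$ be the set of tuples with $\|u^a\|\le j\rho$ for all $a$. We apply Theorem 3.1 on $\mathcal X_1$ and $\mathcal X_3$ to the $k+1$ vectors $u^1,\dots,u^k,\bar u$, with radius $3\rho$. Take $\rho$ small and $N$ large enough that $\zeta\le\min(1,\kappa^2A^2)$. Put

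$$t=\tau\gamma/2-\zeta\ge A^2/5,\qquad G_0=\sum_a\big(\lambda^{1/2}g\cdot u^a-\tfrac12\lambda|u^a|^2\big).$$

The constants were chosen so that $(\beta+\tau/k)A=\lambda^{1/2}$ and $2\kappa^2A^2\le\beta\gamma-\lambda\le4\kappa^2A^2$. Hence

$$G+\zeta Q+t|\bar u|^2\le G_0,\qquad G-\zeta Q\ge G_0-W,\tag{4.3}$$

where $W=3\kappa^2A^2\sum|u^a|^2+(t+2\kappa^2A^2)|\bar u|^2$.

On the event $\mathcal E=\{\|\tilde\theta-\theta\|\le\rho\}$, the set of admissible tuples contains $\mathcal X_1$ and is contained in $\mathcal X_3$. On this event Jensen's inequality gives

$$t|T_\pi-\theta|^2\le\log\sum_{\mathcal X_3}\mu e^{X+t|\bar u|^2}-\log\sum_{\mathcal X_1}\mu e^X.$$

The right side is nonnegative on the whole sample space. Take expectations and use (3.1) and (4.3), absorbing $e^{t|\bar u|^2}$ in the weights of the first sum:

$$tE\big(|T_\pi-\theta|^21_{\mathcal E}\big)\le-E\log\frac{\sum_{\mathcal X_1}\mu e^{G_0-W}}{\sum\mu e^{G_0}}+C\rho s.\tag{4.4}$$

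The sum in the denominator runs over all tuples. After normalization, $\mu e^{G_0}$ is the law of $k$ independent draws from the posterior $\pi(\cdot\mid Z)$, where $Z=\theta+\lambda^{-1/2}g$.

Partition $\Theta_N$ in the following way, which depends on $Z$ only. One cell is $\{\theta':\|\theta'-\tilde\theta(Z)\|\le\rho/2\}$. The rest of $\Theta_N$ is divided by a grid of cubes of side $\rho$. Let $\mathcal C$ be the cell containing $\theta$, so that every tuple from $\mathcal C$ belongs to $\mathcal X_1$. Let $\langle\cdot\rangle$ denote the average over $k$ independent draws from the posterior conditioned on $\mathcal C$.

Restrict the numerator in (4.4) to tuples from $\mathcal C$, apply Jensen's inequality, and divide by $t$. This bounds $E(|T_\pi-\theta|^21_{\mathcal E})$ by

$$E\Big\{(1+10\kappa^2)\langle|\bar u|^2\rangle+15\kappa^2\sum_a\langle|u^a|^2\rangle-\frac{5k}{A^2}\log\pi(\mathcal C\mid Z)\Big\}+\frac{5C\rho s}{A^2}.\tag{4.5}$$

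This bound does not depend on $f$.

Now average over $\theta$ with law $\pi$. Given $Z$ and $\mathcal C$, the vectors $\theta,\theta^1,\dots,\theta^k$ are independent and identically distributed. Put $\sigma^2=E|\theta-E(\theta\mid Z,\mathcal C)|^2$, so that $\sigma^2\le r^*_\lambda(\pi)$. The first two terms of (4.5) contribute

$$\big[(1+10\kappa^2)(1+\kappa)+30\kappa\big]\sigma^2\le(1+33\kappa)\,r^*_\lambda(\pi).$$

The third term is a multiple of the conditional entropy of $\mathcal C$ given $Z$. Let $p$ be the probability that $\mathcal C$ is not the first cell. Assumption 3, applied to the normal density, gives $p=o(s/N)$ uniformly in $\pi$. The entropy is therefore at most

$$-p\log p-(1-p)\log(1-p)+pN\log(2B/\rho+1)=o(s).$$

The complement of $\mathcal E$ also contributes $o(s)$. Choosing first $\rho$ and then $N_0$ completes the proof. □

The next lemma is the usual minimax argument.

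LEMMA 4.2. *Fix $N$, a class $\mathcal G\subset\mathcal F_M$ and a uniformly continuous function $h$ on $\Theta_N$. Suppose that for each prior $\pi$ there is an estimate $T_\pi$ with*

$$\sum\pi(\theta)\sup_{f\in\mathcal G}r_f(T_\pi,\theta)\le\sum\pi(\theta)h(\theta).$$

*Then for every $\nu>0$ some finite convex combination $T$ of the $T_\pi$ satisfies $\sup_{f\in\mathcal G}r_f(T,\theta)\le h(\theta)+\nu$ on $\Theta_N$.*

PROOF. The total variation distance between the laws at $\theta$ and $\theta'$ is at most $M^{1/2}|\theta-\theta'|_1$. All the risks in question are therefore uniformly equicontinuous. So it suffices to obtain the conclusion, with $\nu/2$, on a sufficiently fine finite subset of $\Theta_N$.

On this subset, consider the vectors that dominate $\sup_fr_f(T,\cdot)-h$ for some convex combination $T$. They form a convex set. If it missed the orthant where all coordinates are below $\nu/2$, a separating hyperplane would give a prior contradicting the hypothesis. □

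Lemmas 4.1 and 4.2 show that, for $N\ge N_0$ and any $S$, there is an estimate $T$ with

$$\sup_{f\in\mathcal G}r_f(T,\theta)\le(1+33\kappa)\,r^*_\lambda(S,\theta)+2\kappa s\qquad(\theta\in\Theta_N).\tag{4.6}$$

If $\gamma\ne0$, we can rescale $\varphi$ so that $\gamma=A^2$. The equivalent variance $1/\lambda$ is then arbitrarily close to the variance $A^2/\gamma^2$ of [13].

To choose the scores we use an orthogonal expansion, as in [1]. Let $P_1,P_2,\dots$ be the nonconstant orthonormal Legendre polynomials on $(0,1)$. Let $\Gamma\in\mathbb R^{m-1}$ have the coordinates $\int_0^1P_l(v)\varphi(v,f)\,dv$, $l<m$. By Parseval's identity, $I_m(f)=|\Gamma|^2$ increases to $I(f)$. Since $\Gamma_1=\sqrt{12}\int f^2$, for $f\in\mathcal F_M$ the vector $\Gamma$ lies in the compact set

$$\mathcal K=\{c:1/M\le|c|\le M^{1/2}\}.$$

LEMMA 4.3. *Given $m$, $M$ and $\nu>0$, there are estimates $\hat\Gamma$ with values in $\mathcal K$ such that $P\{|\hat\Gamma-\Gamma|>\nu\}=o(s/N)$, uniformly on $\mathcal F_M\times\Theta_N$.*

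PROOF. Let $z\in H$ have coordinates $\pm1$, with one zero if $N$ is odd. For the dispersion generated by $P_l$, consider

$$\frac{2\,[D(Y-\tilde\theta-\eta z)-D(Y-\tilde\theta)]}{\eta^2|z|^2}.$$

When $\|\tilde\theta-\theta\|\le\eta^3$, (2.2) shows that this differs by $O(\eta)$ from $2\Phi(\eta z)/(\eta^2|z|^2)$. By (3.4), the latter has mean $\Gamma_l+O(\eta+1/N)$. Changing one $\varepsilon_i$ changes it by $O(1/(\eta N))$. By the bounded differences inequality, it deviates from its mean by more than $\eta$ with probability at most $2e^{-N\eta^4/C}$.

Take $\eta$ small and fixed, and move the resulting vector to a nearest point of $\mathcal K$. This at most doubles its error. □

PROOF OF THEOREM 4.1. Fix $m=M=k\ge8$. For $c\in\mathcal K$, the scores $\sum c_lP_l$ have $A^2=|c|^2$ and $\gamma=c\cdot\Gamma$. If $f\in\mathcal F_M$ and $|c-\Gamma|\le\kappa^2/M$, then $f$ belongs to the corresponding class $\mathcal G$, and

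$$(1-3\kappa)I_m(f)\le\lambda(c):=(1-\kappa)^2|c|^2\le I_m(f).$$

Choose points $c^1,\dots,c^n\in\mathcal K$ and a continuous partition of unity $p_1,\dots,p_n$ on $\mathcal K$, with $p_j$ vanishing at distance more than $\kappa^2/(2M)$ from $c^j$. Choose $\nu\le\kappa^2/(2M)$ so that each $p_j$ varies by at most $\kappa/n$ over distance $\nu$. Let $T^j$ satisfy (4.6) for the scores given by $c^j$ and for $S=S_{N,\lambda(c^j)}$. Put

$$T=\sum_jp_j(\hat\Gamma)T^j.$$

When $|\hat\Gamma-\Gamma|\le\nu$, convexity gives

$$|T-\theta|^2\le\sum_{j:\,|c^j-\Gamma|\le\kappa^2/M}\big(p_j(\Gamma)+\kappa/n\big)\,|T^j-\theta|^2.$$

The coefficients on the right are nonrandom and have sum at most $1+\kappa$. By Lemma 4.3, there is $N_k$ such that, for all $N\ge N_k$, $f\in\mathcal F_k$ and $\theta\in\Theta_N$,

$$r_f(T,\theta)\le(1+\kappa)(1+33\kappa)\sup_{(1-3\kappa)I_k(f)\le\lambda\le I_k(f)}r^*_\lambda(S_{N,\lambda},\theta)+3\kappa s.$$

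Let $k=k(N)$ tend to infinity so slowly that $N\ge N_{k(N)}$ for large $N$. This choice does not depend on $f$, and (4.1) follows. □

**5. A converse.** Put

$$K(t)=\int f(x)\log\frac{f(x)}{f(x+t)}\,dx,$$

and consider the condition

$$\lim_{t\to0}K(t)/t^2=I(f)/2.\tag{5.1}$$

Call $f$ *regular* if $I(f)<\infty$, (5.1) holds and $K$ is bounded on $[-2B,2B]$. Normal densities are regular. So is every positive $f$ with $\log f$ Lipschitz: write $K(t)=E(e^\ell-1-\ell)$ with $\ell=\log(f(\varepsilon_1+t)/f(\varepsilon_1))$, and use dominated convergence. This includes the logistic, Laplace, Student and Cauchy densities.

THEOREM 5.1. *Let Assumptions 1–3 hold, let $f$ be regular, and let $\delta>0$. For all sufficiently large $N$ and every estimate $T$, which may depend on $f$, there is an estimate $S$ with*

$$r^*_{(1+\delta)I(f)}(S,\theta)\le(1+\delta)\,r_f(T,\theta)+\delta s_N\qquad\text{for all }\theta\in\Theta_N.\tag{5.2}$$

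*If $s_N=1$, boundedness of $K$ is not needed.*

Write $I=I(f)$, and let $\mathcal I$ denote mutual information. The first lemma is a uniform version of the familiar expansion for weak signals [19].

LEMMA 5.1. *Let $f$ be regular and $\nu>0$. There are $\eta>0$ and $C$ such that*

$$\big|\mathcal I(V;V+\varepsilon_1)-\tfrac12I\operatorname{Var}V\big|\le\nu\operatorname{Var}V+C\,E(|V|-\eta)_+^2$$

*for every $V$ that is independent of $\varepsilon_1$ and takes finitely many values in an interval of length $2B$. For $|V|\le\eta$, boundedness of $K$ is not needed.*

PROOF. Put $e=E(|V|-\eta)_+^2$. Using $f(\cdot-EV)$ as reference density gives $\mathcal I\le EK(V-EV)$. For small $\eta$,

$$K(t)\le(I/2+\nu)t^2+C(|t|-2\eta)_+^2\qquad(|t|\le2B).$$

By Jensen's inequality, $E(|V-EV|-2\eta)_+^2\le4e$. This proves the upper bound. If $|V|\le\eta$, only the values $|t|\le2\eta$ occur.

For the lower bound, choose a bounded $\psi$ with two bounded derivatives such that $\int\psi f=0$ and $\int(\psi+f'/f)^2f\le\nu$. Integration by parts gives

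$$E\psi'(\varepsilon_1)-\tfrac12E\psi^2(\varepsilon_1)\ge(I-\nu)/2.\tag{5.3}$$

Let $V'$ be $V$ truncated at $\pm2\eta$, and let $W=V'-EV'$. Then $E|V-V'|\le e/\eta$ and $|\operatorname{Var}V-EW^2|\le9e$. Apply the variational formula for the Kullback–Leibler divergence to the test function $W\psi$. Since $EW=0$ and $|W|\le4\eta$, it gives

$$\mathcal I\ge E[W\psi(V+\varepsilon_1)]-\tfrac12\exp(4\eta\sup|\psi|)\,EW^2\,E\psi^2(V+\varepsilon_1).$$

Replacing $V$ by $V'$ on the right costs at most $Ce$. On $[-2\eta,2\eta]$, the function $v\mapsto E\psi(v+\varepsilon_1)$ has derivative $E\psi'(\varepsilon_1)+O(\eta)$, and $E\psi^2(v+\varepsilon_1)=E\psi^2(\varepsilon_1)+O(\eta)$. By (5.3),

$$\mathcal I\ge\big[(I-\nu)/2-O(\eta)\big]EW^2-Ce.$$

Taking $\eta$ small proves the lower bound. □

LEMMA 5.2. *Let $f$ be as in Theorem 5.1, and let $0<\kappa<\min(1,I)$. There are $\eta>0$ and $C$ such that, if $\rho\le\eta$ and $\pi$ is supported in a ball $\{\|\theta-\theta^*\|\le\rho\}$, then*

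$$r_f(\pi)\ge(1-\kappa)\,r^*_{I+\kappa}(\pi)-C\rho^2s.$$

PROOF. Let $\mathcal I(\lambda)$ be the mutual information between $\theta$ and a normal observation of precision $\lambda$. The theorem of Guo, Shamai and Verdú [10] states that $\mathcal I'(\lambda)=r^*_\lambda(\pi)/2$. This derivative is nonincreasing.

Put $\nu=\kappa^2/8$. Take $\eta$ and $C$ that serve in Lemma 5.1 for $f$ and for the normal densities of precisions $I\pm4\nu$. Let $Z'$ be an additional normal observation of precision $\kappa$, with independent errors.

Replace the $Y_i$ one at a time by normal observations of precision $I+4\nu$, or of precision $I-4\nu$. If $U$ denotes all the other observations at a given step, then

$$\mathcal I(\theta;U,Y_i)=\mathcal I(\theta;U)+\mathcal I(\theta_i;Y_i\mid U).$$

Conditionally on $U$, Lemma 5.1 with $V=\theta_i-\theta_i^*$ compares the last term with its normal counterpart. Since $\sum_i(|\theta_i-\theta_i^*|-\eta)_+^2\le\rho^2s$, summing over the steps gives

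$$\mathcal I(\theta;Y)\le\mathcal I(I+4\nu)+C\rho^2s,\qquad \mathcal I(\theta;Y,Z')\ge\mathcal I(I-4\nu+\kappa)-C\rho^2s.$$

Here we used the fact that the precisions of independent normal observations add.

On the other hand, taking the normal law with mean $E(\theta\mid Y)$ as reference gives $\mathcal I(\theta;Z'\mid Y)\le\kappa r_f(\pi)/2$. Therefore

$$\kappa\,r_f(\pi)\ge(\kappa-8\nu)\,r^*_{I+\kappa}(\pi)-C\rho^2s.\qquad\square$$

PROOF OF THEOREM 5.1. Let $\pi$ be any prior, and let $Z'$ again be an auxiliary normal observation of precision $\kappa$. Put $\mathcal E=\{\|\tilde\theta(Z')-\theta\|\le\rho\}$, and let $\pi'$ be the conditional law of $\theta$ given $Z'$ and $\mathcal E$. Additional information cannot increase a Bayes risk. So Lemma 5.2 gives

$$r_f(\pi)\ge E[1_{\mathcal E}\,r_f(\pi')]\ge(1-\kappa)E[1_{\mathcal E}\,r^*_{I+\kappa}(\pi')]-C\rho^2s.$$

A statistician who sees $Z'$ and a further normal observation of precision $I+\kappa$ can always act as though $\mathcal E$ had occurred. Hence

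$$r^*_{I+2\kappa}(\pi)\le E[1_{\mathcal E}\,r^*_{I+\kappa}(\pi')]+4B^2N\,P(\mathcal E^c).$$

The last term is $o(s)$ uniformly in $\pi$. Choosing $\kappa$, then $\rho$, then $N$, we obtain for all priors

$$r^*_{(1+\delta)I}(\pi)\le(1+\delta)\,r_f(\pi)+\delta s/2.$$

Now apply Lemma 4.2 to the normal density of precision $(1+\delta)I$, with $h=(1+\delta)r_f(T,\cdot)+\delta s/2$ and $\nu=\delta/2$. □

THEOREM 5.2. *Suppose that $I(f)<\infty$ and (5.1) fails. Then there are sets $\Theta_N$ satisfying Assumptions 2 and 3 with $s_N=1$ for which the conclusion of Theorem 5.1 is false for some $\delta>0$.*

PROOF. For $\psi$ as in (5.3), the variational formula gives

$$K(t)\ge-\log Ee^{t\psi(\varepsilon_1-t)}\ge(I-\nu)t^2/2-O(|t|^3).$$

Thus $\liminf K(t)/t^2\ge I/2$. Since (5.1) fails, there are $c>0$ and $t_j\to0$, $0<|t_j|\le B$, with $K(t_j)>(I/2+3c)t_j^2$.

Fix $j$ and write $t=t_j$. By the Chernoff–Stein lemma, for large $n$ there is a test of shift $0$ against shift $t$, based on $n$ observations, with power at least $1-1/j$ and size at most $\exp\{-(I/2+2c)nt^2\}$. Take also $nt^2\ge j$, and put

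$$L=\lceil\exp\{(I/2+c)nt^2\}\rceil,\qquad N=nL.$$

We may arrange that these values of $N$ increase with $j$. Divide the indices into $L$ blocks $J_l$ of size $n$, and let

$$\Theta_N=\{t(1_{J_l}-L^{-1}\mathbf 1):1\le l\le L\}.$$

For all other $N$ put $\Theta_N=\{0\}$. Assumption 3 holds by Remark 1.

Under $f$, add $t/L$ to the observations and test each block. This identifies $\theta$ with probability tending to one, so $r_f(\Theta_N)=o(nt^2)$.

In the normal model with the uniform prior, the mutual information is at most $\lambda nt^2/2$. For fixed $\lambda<I+2c$, Fano's inequality keeps the probability of misidentification away from zero. The points of $\Theta_N$ are at squared distance $2nt^2$, so $r_\lambda^*(\Theta_N)$ is at least a constant times $nt^2$. This contradicts (5.2) when $\delta<2c/I$. □

**6. Minimax risk.**

THEOREM 6.1. *Let Assumptions 1–3 hold, let each $\Theta_N$ be star-shaped, and let $s_N=O(r_1^*(\Theta_N))$. Then there are estimates $T_N$, not depending on $f$, such that*

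$$\sup_{\theta\in\Theta_N}r_f(T_N,\theta)\le(1+o(1))\,r^*_{I(f)}(\Theta_N)$$

*for every $f$ with $I(f)<\infty$. If $f$ is regular, then*

$$\sup_{\theta\in\Theta_N}r_f(T_N,\theta)\sim r_f(\Theta_N)\sim r^*_{I(f)}(\Theta_N).$$

PROOF. Let $\lambda<\lambda'$. Contraction by the factor $(\lambda/\lambda')^{1/2}$ toward a star center maps $\Theta_N$ into itself. It also turns an observation of precision $\lambda$ into one of precision $\lambda'$. Hence

$$r^*_{\lambda'}(\Theta_N)\le r^*_\lambda(\Theta_N)\le(\lambda'/\lambda)\,r^*_{\lambda'}(\Theta_N).$$

In particular, $s_N=O(r^*_{I(f)}(\Theta_N))$. Apply Theorem 4.1 to estimates $S_{N,\lambda}$ that are minimax within a factor $1+1/N$. Since $\delta$ is arbitrary, the first assertion follows. Theorem 5.1 gives the matching lower bound in the same way. □

It remains to verify Assumption 3 in global models.

LEMMA 6.1. *Let Assumption 2 hold. Suppose that, for large $N$, the indices can be divided into blocks of size at least $\log^2N$ with the following property. For each $\eta>0$, uniformly in $\theta\in\Theta_N$, only $o(s_N)$ indices belong to blocks on which $\theta$ oscillates by more than $\eta$. Then Assumption 3 holds.*

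PROOF. For any two distinct blocks, pair $\lceil\log^2N\rceil$ observations of the first with as many of the second. Take the median of the differences and truncate it at $\pm2B$. Denote by $m_{ij}$ this statistic for the blocks containing $i$ and $j$, with $m_{ij}=0$ if they coincide. Put $\tilde\theta_i=N^{-1}\sum_jm_{ij}$.

For $f\in\mathcal F_M$, the density of $\varepsilon_1-\varepsilon_2$ is symmetric, is at least $1/M$ at zero, and has Lipschitz constant at most $M$. By Hoeffding's inequality, all the medians of error differences lie in $[-\eta,\eta]$ except with probability at most

$$2N^2\exp\{-c(\eta,M)\log^2N\}=o(1/N).$$

Outside this event, $|m_{ij}-(\theta_i-\theta_j)|\le3\eta$ if $\theta$ oscillates by at most $\eta$ on both blocks. In all cases the difference is at most $4B$. Since $\theta_i=N^{-1}\sum_j(\theta_i-\theta_j)$, we get $|\tilde\theta_i-\theta_i|\le3\eta+o(1)$ for all but $o(s_N)$ indices. At the remaining indices the error is at most $4B$. Thus $\|\tilde\theta-\theta\|\le3\eta+o(1)$. □

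COROLLARY 6.1. *Under Assumption 1, the conclusions of Theorem 6.1 hold in each of the following models.*

(a) *The design points $x_{N1},\dots,x_{NN}$ lie in a compact metric space, and their empirical measures converge weakly to a measure of full support. The set $\Theta_N$ consists of the centered vectors of values, at these points, of the functions in a fixed convex, uniformly bounded, equicontinuous class. The class contains two functions whose difference is not constant.*

(b) *$\Theta_N=\{\theta\in H:\sum_i|\theta_{i+1}-\theta_i|\le B\}$, with $B>0$.*

PROOF. Both sets are convex and satisfy Assumption 2.

(a) The Voronoi cells of a maximal $\epsilon$-separated set have diameter at most $2\epsilon$ and nonempty interior. For large $N$, each therefore contains at least $\log^2N$ design points. Let $\epsilon$ tend to zero slowly. By equicontinuity, Lemma 6.1 applies with $s_N=1$. Since $\Theta_N$ contains a segment whose length tends to infinity, $r_1^*(\Theta_N)$ is eventually bounded away from zero.

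(b) Use consecutive blocks with lengths between $\log^2N$ and $3\log^2N$. The oscillation exceeds $\eta$ on at most $B/\eta$ of them, so Lemma 6.1 applies with $s_N$ of order $\log^3N$. Consider disjointly supported vectors that take the values $cN^{-1/3}$ and $-cN^{-1/3}$ on two adjacent runs of length $\lfloor N^{2/3}\rfloor$. For small $c$ they generate a cube in $\Theta_N$, with dimension of order $N^{1/3}$ and edges of length of order one. Hence $r_1^*(\Theta_N)$ is at least of order $N^{1/3}$. □

Part (a) includes bounded Hölder balls of every positive smoothness in every fixed dimension. Part (b) is the infinite-dimensional counterpart of the concordance conditions in [13]. Those conditions make each of finitely many regressors a difference of two nondecreasing sequences after a common reordering. In (b), all such regressors of total variation at most $B$ are admitted at once.
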